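# Exact convergence orders of the parallel splitting method for minmax location problems and their conjugate duals

Claude

*Autonomous unpublished manuscript*

**Abstract** Grad and Wilfer solved minmax location problems by running a parallel splitting proximal method on the problem or on its conjugate dual, and found the dual variant to be faster. We study which rates can be guaranteed for compact convex targets in $\mathbb R^d$ without a common point, with relaxation parameters bounded away from $0$ and $2$. The optimal orders below are the same for both variants. If the unit ball of each gauge has a Euclidean ball as a Minkowski summand, then for every step size the objective error is $o(1/k)$ and the distance to the dual solution set is $o(k^{-1/2})$. For the Euclidean norm and $d\ge3$ neither rate can be improved, and the locations admit no rate at all. Once the parameters and the starting point are fixed, a Baire generic pair of disjoint targets shows this. For $d\ge3$ and any norm whose unit ball has a vertex, the general bound $o(k^{-1/2})$ on the objective error is optimal, and the dual iterates admit no rate either. Finally, for $n$ points on a line and constant relaxation, the dual variant can need asymptotically of order $n^2$ iterations per digit, and the primal one needs $O(n)$, whatever the step size.

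**Keywords** Gauge function · Minimal time function · Sylvester problem · Conjugate duality · Douglas–Rachford algorithm · Convergence rate · Baire category

## 1 Preliminaries

This paper concerns the speed of two algorithms for the generalized *Sylvester problem*, which asks for a point minimizing the largest of the gauge distances to finitely many convex targets. In [8, Sects. 3.3 and 4], Grad and Wilfer write this problem and its conjugate dual as sums of simple convex functions and apply a parallel splitting algorithm from [2] to both. We call the results the *primal method* and the *dual method*. The convergence statement [8, Theorem 4.1] contains no rate. The experiments stop each method when it is close to a solution of its own problem, and suggest that the dual method is faster whatever the size of the data.

We determine how far that convergence statement can be improved. Each method produces both a location $x^k$ and a dual vector $y^k$, one as an iterate and the other as a multiplier. In dimension $d\ge3$, the best rates valid for all compact convex targets without a common point are the following, for both methods.

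| Gauge | Distance of $x^k$ to the solution set | Distance of $y^k$ to the dual solution set | Objective error at $x^k$ |
|---|---|---|---|
| Euclidean norm | no rate | $o(k^{-1/2})$ | $o(k^{-1})$ |
| Norm whose ball has a vertex, e.g. $\ell_1$ or $\ell_\infty$ | no rate | no rate | $o(k^{-1/2})$ |

The step size is arbitrary and the relaxation parameters stay away from $0$ and $2$. Each lower bound holds along a subsequence on one fixed instance with two targets and unique primal and dual solutions. The starting point can be prescribed, for instance as the origin used in [8]. These lower bounds concern the two methods only; for other algorithms see [15].

The parallel splitting algorithm is a Douglas–Rachford method, and the closest earlier work is that of Davis and Yin. In [5] they obtain the rate $o(k^{-1/2})$ for its residual and objective error. They show its essential optimality, as well as arbitrarily slow convergence, with pairs of subspaces of an infinite-dimensional space. In [6] they prove the rate $o(1/k)$ when one function is smooth and the step size is restricted, and Liu and Hu [12] enlarge the admissible range. The functions in our splittings are nonsmooth. For unrestricted step sizes, even strong convexity yields in [6, Theorem 2.1] only the distance $o(k^{-1/4})$ for the last iterate. Growth conditions on both the primal and the dual side give linear convergence [7], but arbitrary targets do not satisfy them.

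The sharp examples in [12, 13] depend on the number of iterations; for ADMM see also [4]. Ours do not, and they are typical location problems already in $\mathbb R^3$. Statements that exclude every improvement of a rate are known for other algorithms [3, 14].

Section 2 treats the algorithm in general, Sect. 3 proves the upper bounds, and Sect. 4 contains the main results, the lower bounds.

All spaces are Euclidean, with closed unit ball $B$. For a nonempty closed convex set $C$ we write $\delta_C$, $\sigma_C$, $N_C$ and $P_C$ for its indicator function, support function, normal cone and projector. If $C$ is compact with $0\in\operatorname{int}C$, its *gauge* $\gamma_C(x)=\inf\{\lambda>0:x\in\lambda C\}$ satisfies $\langle y,x\rangle\le\sigma_C(y)\gamma_C(x)$. We call such a set *rounded* if $C=K+\rho B$ for a compact convex $K$ and some $\rho>0$. Euclidean balls and ellipsoids are rounded. A point $c\in C$ is a *vertex* if $\operatorname{int}N_C(c)\ne\emptyset$. A set is *residual* if it contains a countable intersection of dense open sets.

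## 2 Properties of the parallel splitting algorithm

Let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous on a space $H$, and let $\nu>0$. On $H^m$ put $f(z)=\nu\sum_jf_j(z_j)$, and call the $z_j$ the *blocks* of $z$. Let $D$ be the diagonal of $H^m$, $P=P_D$ and $Q=I-P$. For $z\in H^m$ write
$$p=\operatorname{prox}_f z,\qquad g=z-p\in\partial f(p),\qquad R(z)=Qp+Pg,\qquad \varepsilon(z)=\|R(z)\|.$$
Note that $\|Pz-p\|=\|Qz-g\|=\varepsilon(z)$. The algorithm of [8, Theorem 4.1] is
$$z^{k+1}=z^k-\mu_kR(z^k),$$
and its output is the common block of $Pz^k$. Throughout, $\mu_k\in[\tau,2-\tau]$ for some $\tau\in(0,1]$. We abbreviate $R^k=R(z^k)$ and $\varepsilon_k=\|R^k\|$, and assume in this section that $Z=R^{-1}(0)$ is nonempty. The first statement is standard (cf. [2, 5]).

**Lemma 2.1** *For $z,z'\in H^m$ and $\bar z\in Z$ one has*
$$\langle z-z',R(z)-R(z')\rangle=\|R(z)-R(z')\|^2+\langle p-p',g-g'\rangle,\tag{1}$$
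$$\tau\varepsilon_k^2\le\tau\langle z^k-\bar z,R^k\rangle\le\|z^k-\bar z\|^2-\|z^{k+1}-\bar z\|^2,\tag{2}$$
$$\tfrac\tau2\|R^{k+1}-R^k\|^2\le\varepsilon_k^2-\varepsilon_{k+1}^2.\tag{3}$$
*The maps $R$ and $I-\mu_kR$ are nonexpansive, $Z$ is convex, and $Z=PZ+QZ$. The sequence $(z^k)$ converges to some $z^\infty\in Z$, and*
$$\varepsilon_k^2\le\frac{\|z^0-\bar z\|^2}{\tau(k+1)},\qquad\varepsilon_k=o(k^{-1/2}).\tag{4}$$

*Proof* Expanding gives (1), whose last term is nonnegative by the monotonicity of $\partial f$. This implies the nonexpansiveness and hence the convexity of $Z$. Applying (1) to the pairs $(z^k,\bar z)$ and $(z^k,z^{k+1})$ gives (2) and (3), because $\mu_k(2-\mu_k)\ge\tau$ and $2/\mu_k-1\ge\tau/2$. Thus $(\varepsilon_k)$ is nonincreasing and square summable, which yields (4). Every cluster point of $(z^k)$ lies in $Z$ and is, by (2), the limit.

Finally, $z\in Z$ means that $p\in D$ and $g\in D^\perp$. For two such points, $f(p)+f^*(g)=0=f(p')+f^*(g')$. The nonnegative numbers $f(p)+f^*(g')$ and $f(p')+f^*(g)$ therefore vanish, so $p+g'\in Z$. □

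The exponent in (4) doubles as soon as one half of the iterate behaves well, however slowly the other half converges.

**Proposition 2.1** *Let $\Pi$ be $P$ or $Q$. If $\sum_k\operatorname{dist}(\Pi z^k,\Pi Z)^2<\infty$, then $\varepsilon_k=o(1/k)$.*

*Proof* Replacing $(f,D)$ by $(f^*,D^\perp)$ leaves $R$ unchanged, so let $\Pi=P$. We may assume that all $\varepsilon_k$ are positive. We claim that
$$\Sigma_k:=\sum_{j\ge k}\varepsilon_j^2=o(\varepsilon_k).\tag{5}$$
Let $V\subseteq D$ be the subspace parallel to the affine hull of $PZ$, and let $V'=D\cap V^\perp$. We estimate the components of $R^j$ in $V$, $V'$ and $D^\perp$ separately.

As $Z=PZ+QZ$ is convex, there are $\hat z\in Z$ and $r>0$ with $\hat z+(V\cap rB)\subseteq Z$. Using $\langle z^j-\bar z,R^j\rangle\ge0$ for all $\bar z$ in this set, we get $r\|P_VR^j\|\le\langle z^j-\hat z,R^j\rangle$. The right-hand side is summable by (2). Hence
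$$\sum_{j\ge k}\|P_VR^j\|^2\le\varepsilon_k\sum_{j\ge k}\|P_VR^j\|=o(\varepsilon_k).$$

Put $w^j=P_{V'}(z^j-z^\infty)$. Then $\|w^j\|\le\operatorname{dist}(Pz^j,PZ)$ and $w^j-w^{j+1}=\mu_jP_{V'}R^j$. Summation by parts, the Cauchy–Schwarz inequality and (3) give
$$\begin{aligned}\tau\sum_{j\ge k}\|P_{V'}R^j\|^2&\le\langle w^k,R^k\rangle+\sum_{j\ge k}\langle w^{j+1},R^{j+1}-R^j\rangle\\&\le\varepsilon_k\Big(\|w^k\|+\Big(\frac2\tau\sum_{j>k}\|w^j\|^2\Big)^{1/2}\Big)=o(\varepsilon_k).\end{aligned}$$

For the last component, recall that $\operatorname{prox}_f=\nabla\Phi$, where $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are convex. The function $\Psi(z)=\Phi(z)-\frac12\|Pz\|^2$ is convex along $D^\perp$ and concave along $D$, and $\nabla\Psi=(Q-P)R$. The descent inequality for $\Phi$ yields
$$\Psi(z^{j+1})\le\Psi(z^j)+\mu_j\|PR^j\|^2-\mu_j\big(1-\tfrac{\mu_j}2\big)\|QR^j\|^2.$$
By convexity along $D^\perp$, and then by concavity along $D$ together with $\nabla\Psi(z^\infty)=0$,
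$$\Psi(z^k)\le\Psi(Pz^k+Qz^\infty)+\langle QR^k,z^k-z^\infty\rangle\le\Psi(z^\infty)+o(\varepsilon_k).$$
Therefore $\frac\tau2\sum_{j\ge k}\|QR^j\|^2\le o(\varepsilon_k)+2\sum_{j\ge k}\|PR^j\|^2=o(\varepsilon_k)$, and (5) follows.

Now $1/\Sigma_{k+1}-1/\Sigma_k\ge\varepsilon_k^2/\Sigma_k^2\to\infty$, so $\Sigma_k=o(1/k)$. Since $k\varepsilon_{2k}^2\le\Sigma_k$ and $(\varepsilon_k)$ is nonincreasing, the proof is complete. □

**Remark 2.1** The estimate in $V$ is the classical argument showing that a sequence which is Fejér monotone with respect to a set with interior points has finite length [2, Chap. 5].

We also need the known description of the algorithm where it is affine (cf. [1, 11]).

**Lemma 2.2** *Let $z_*=p_*+g_*\in Z$, where $p_*=\operatorname{prox}_fz_*$. Let $M\subseteq H^m$ be a subspace and $r>0$, and suppose that*
$$g_*+b\in\partial f(p_*+a)\quad\text{for all }a\in M\cap rB,\ b\in M^\perp\cap rB.\tag{6}$$
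*Then $R(z_*+w)=Lw$ for $\|w\|\le r$, where $L=P+(Q-P)P_M$. The operator $I-2L$ is orthogonal, $L^\top L=(P-P_M)^2$ commutes with $L$ and with $P$, and*
$$\|(I-\mu L)w\|^2=\|w\|^2-\mu(2-\mu)\|Lw\|^2.\tag{7}$$
*Iterates that enter $z_*+rB$ remain there.*

*Proof* By (6), $\operatorname{prox}_f(z_*+w)=p_*+P_Mw$, which gives the formula for $R$. The operator $I-2L=(P-Q)(2P_M-I)$ is a product of reflections. Hence $L$ is normal and $L^\top L=\frac12(L+L^\top)=(P-P_M)^2$. This yields the commutation relations and (7). The last claim follows from (2). □

## 3 Convergence rates

### 3.1 Location problem with general gauges

Let $X=\mathbb R^d$ and $n\ge2$. For $i=1,\dots,n$ let $C_i\subseteq X$ be compact and convex with $0\in\operatorname{int}C_i$, and put $\gamma_i=\gamma_{C_i}$ and $\sigma_i=\sigma_{C_i}$. The targets are sums $A_i=\Omega_{i1}+\dots+\Omega_{iq}$ of nonempty compact convex sets; in [8] one has $q=1$ or $q=2$. We assume that $\bigcap_iA_i=\emptyset$. The location problem and its conjugate dual are
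$$\min_{x\in X}\Theta(x),\quad\Theta(x)=\max_i\min_{a\in A_i}\gamma_i(x-a),\qquad\qquad\max_{y\in E\cap F}\Big\{-\sum_i\sigma_{A_i}(y_i)\Big\},$$
where $E=\{y\in X^n:\sum_iy_i=0\}$ and $F=\{y\in X^n:\sum_i\sigma_i(y_i)\le1\}$. Their solution sets $X_*$ and $Y_*$ are nonempty and compact. By strong duality [8, Theorem 3.6] they have the same optimal value $v$, and $v>0$.

The primal and the dual method apply the algorithm of Sect. 2 to the individual summands of
$$t+\sum_i\delta_{\operatorname{epi}\gamma_i}\Big(x-\sum_l\phi_{il},\,t\Big)+\sum_{i,l}\delta_{\Omega_{il}}(\phi_{il})\qquad\text{and}\qquad\sum_{i,l}\sigma_{\Omega_{il}}(y_i)+\delta_F(y)+\delta_E(y),$$
respectively. The variable is $(t,x,\phi)\in\mathbb R\times X\times X^{nq}$ in the first case and $y\in X^n$ in the second.

For both methods, $g\in\partial f(p)$ holds if and only if $p$ and $g$ have the form described below, with quantities satisfying
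$$\gamma_i(h_i)\le t_i,\qquad\sigma_i(y_i')\le\lambda_i,\qquad\langle y_i',h_i\rangle=\lambda_it_i,\qquad y_{il}\in N_{\Omega_{il}}(\phi_{il}).\tag{8}$$

*Primal method.* The pair $(h_i,t_i)$ and the point $\phi_{il}$ are the arguments of the corresponding indicator functions at their blocks of $p$. The blocks of $g/\nu$ are the gradients of the following linear forms in the variables $(t,x,\phi)$:
$$t,\qquad\Big\langle y_i',x-\sum_l\phi_{il}\Big\rangle-\lambda_it,\qquad\langle y_{il},\phi_{il}\rangle.$$
We let $x(z)$ be the $x$-component of the common block of $Pz$, and $y_i(z)$ the $x$-component of the $i$-th epigraph block of $Qz/\nu$.

*Dual method.* The vector $y_{il}$ is the argument of $\sigma_{\Omega_{il}}$ at its block of $p$, the $F$-block of $p$ is $y'$, and the $E$-block of $p$ lies in $E$. The $(i,l)$-block of $g/\nu$ has $i$-th component $\phi_{il}$ and is zero otherwise. Its $F$-block is $h$, and its $E$-block is $-(x',\dots,x')$ for some $x'\in X$. In addition, $t_1=\dots=t_n$ and $\sum_i\lambda_i=1$. Indeed, as $\sigma_F(h)=\max_i\gamma_i(h_i)$, the first three relations in (8) hold for some such $t_i,\lambda_i$ exactly when $h\in N_F(y')$. We let $y(z)$ be the common block of $Pz$, and $-x(z)$ the mean of the $n$ components of the $E$-block of $Qz/\nu$.

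In both cases $x(\cdot)$ and $y(\cdot)$ are linear. We set $x^k=x(z^k)$ and $y^k=y(z^k)$.

Given $(t,x,\phi)$, $y\in E$ and $\lambda$ with $\sum_i\lambda_i=1$, define $\zeta(t,x,\phi;y,\lambda)=p+g$ as follows. The point $p\in D$ has common block $(t,x,\phi)$ for the primal method and $y$ for the dual one. The vector $g$ is built as above with $y_i'=y_{il}=y_i$, $x'=x$ and $h_i=x-\sum_l\phi_{il}$. Then $g\in D^\perp$, so $x(\zeta)=x$ and $y(\zeta)=y$.

**Lemma 3.1** (Approximate optimality conditions) *Consider either method. For $z\in H^m$ put $x=x(z)$, $y=y(z)$ and $\varepsilon=\varepsilon(z)$.*

*(a) With constants depending only on $n$, $q$ and $\nu$,*
$$\begin{gathered}h_i=x-\sum_l\phi_{il}+O(\varepsilon),\qquad t_i=t_1+O(\varepsilon),\qquad\sum_i\lambda_i=1+O(\varepsilon),\\y_i'=y_i+O(\varepsilon),\qquad y_{il}=y_i+O(\varepsilon),\qquad\sum_iy_i=O(\varepsilon).\end{gathered}\tag{9}$$

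*(b) For $z$ in a bounded set, $\Theta(x)-v=O(\varepsilon)$.*

*(c) The set $Z$ consists of the points $\zeta(v,\bar x,\bar\phi;\bar y,\bar\lambda)$ with $\bar x\in X_*$, $\bar y\in Y_*$, $\bar\lambda_i=\sigma_i(\bar y_i)$, $\bar\phi_{il}\in\Omega_{il}$ and $\gamma_i(\bar h_i)\le v$, where $\bar h_i=\bar x-\sum_l\bar\phi_{il}$. In particular, $Z\neq\emptyset$.*

*Proof* (a) Each block of $p$ is within $\varepsilon$ of the common block of $Pz$. Moreover, $g$ is within $\varepsilon$ of $Qz$, whose blocks sum to zero. Read componentwise, these two facts give (9).

(b) All quantities in (8) are bounded. By (8) and (9), $v\le\Theta(x)\le t_1+O(\varepsilon)$ and
$$t_1=\sum_i\langle y_i',h_i\rangle+O(\varepsilon)=-\sum_{i,l}\langle y_{il},\phi_{il}\rangle+O(\varepsilon)=-\sum_i\sigma_{A_i}(y_i)+O(\varepsilon).$$
With $\bar h_i$ as in (c), the last expression is at most $\sum_i\langle y_i',\bar h_i\rangle+O(\varepsilon)\le v+O(\varepsilon)$.

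(c) For data as in (c),
$$v=-\sum_i\sigma_{A_i}(\bar y_i)\le\sum_i\langle\bar y_i,\bar h_i\rangle\le v\sum_i\sigma_i(\bar y_i)\le v.$$
Equality holds throughout. This gives (8) and $\sum_i\bar\lambda_i=1$, so the point lies in $Z$. Conversely, if $\varepsilon=0$, the proof of (b) shows that $t_i=v$, $x\in X_*$ and $y\in Y_*$. Then $\sum_i\sigma_i(y_i)=1$ forces $\lambda_i=\sigma_i(y_i)$. □

Lemmas 2.1 and 3.1 give the rate that one expects from [5].

**Theorem 3.1** *For both methods, $(x^k)$ converges to a point of $X_*$, $(y^k)$ converges to a point of $Y_*$, and $\Theta(x^k)-v=o(k^{-1/2})$.*

### 3.2 Location problem with rounded gauges

For rounded gauges the dual side satisfies an error bound that requires no regularity of the targets. Let $\Pi=Q$ for the primal method and $\Pi=P$ for the dual one, so that $y(z)=y(\Pi z)$.

**Lemma 3.2** *Let $C_1,\dots,C_n$ be rounded. There is $\bar z\in Z$ such that on every bounded set, for some $\kappa>0$,*
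$$\operatorname{dist}(\Pi z,\Pi Z)^2\le\kappa\langle z-\bar z,R(z)\rangle.$$

*Proof* Take $\bar z=\bar p+\bar g$ as in Lemma 3.1(c), with $\bar x-\bar h_i$ minimizing $\gamma_i(\bar x-\cdot)$ over $A_i$ for every $i$. Put $c_i=\bar h_i/v\in C_i$ and
$$\Gamma=\sum_i\big(\lambda_i-\langle y_i',c_i\rangle\big),$$
a sum of nonnegative terms. Every block contributes a nonnegative amount to $\langle p-\bar p,g-\bar g\rangle$. By (8), the epigraph blocks of the primal method, or the $F$-block of the dual one, contribute
$$\nu\sum_i\big[\langle h_i-\bar h_i,y_i'-\bar y_i\rangle-(t_i-v)(\lambda_i-\bar\lambda_i)\big]=\nu v\Gamma+\nu\sum_i\big(t_i\bar\lambda_i-\langle\bar y_i,h_i\rangle\big)\ge\nu v\Gamma.$$
Here we used that for the dual method the products $(t_i-v)(\lambda_i-\bar\lambda_i)$ sum to zero. Hence (1) gives
$$\varepsilon^2+\nu v\Gamma\le\langle z-\bar z,R(z)\rangle.\tag{10}$$

Suppose first that $c_i$ is a boundary point of $C_i$. Then $c_i-\rho u_i+\rho B\subseteq C_i$ for some $\rho>0$ and a unit vector $u_i$, which is therefore the only outer unit normal of $C_i$ at $c_i$. For every $w\in X$,
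$$\big\|w-\|w\|u_i\big\|^2=2\|w\|\big(\|w\|-\langle w,u_i\rangle\big)\le\frac{2\|w\|}\rho\big(\sigma_i(w)-\langle w,c_i\rangle\big).$$
The sets $A_i$ and $\bar x-v\operatorname{int}C_i$ are disjoint. Separating them shows that $u_i\in N_{A_i}(\bar x-vc_i)$.

If instead $c_i\in\operatorname{int}C_i$, put $u_i=0$. In this case $\|w\|=O(\sigma_i(w)-\langle w,c_i\rangle)$.

With $\alpha_i=\|y_i'\|$, both cases give, on bounded sets,
$$y_i'=\alpha_iu_i+O(\sqrt\Gamma),\qquad\lambda_i=\alpha_i\langle u_i,c_i\rangle+O(\sqrt\Gamma).$$
By (9), $\alpha$ satisfies the equations of the polyhedron
$$\mathcal A=\Big\{\alpha\in\mathbb R^n_+:\sum_i\alpha_iu_i=0,\ \sum_i\alpha_i\langle u_i,c_i\rangle=1\Big\}$$
up to $O(\sqrt\Gamma+\varepsilon)$. Taking $z=\bar z$ shows that $\mathcal A\ne\emptyset$. By Hoffman's theorem [9], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So some $\hat\alpha\in\mathcal A$ is within $O(\sqrt\Gamma+\varepsilon)$ of $\alpha$.

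The vector $\hat y=(\hat\alpha_iu_i)_i$ has $\sigma_i(\hat y_i)=\hat\alpha_i\langle u_i,c_i\rangle$, so it lies in $E\cap F$. Its dual value is $-\sum_i\langle\hat y_i,\bar x-vc_i\rangle=v$, hence $\hat y\in Y_*$. The point $\hat z=\zeta(v,\bar x,\bar\phi;\hat y,(\sigma_i(\hat y_i))_i)$ belongs to $Z$. By (9) and the form of the blocks, $\|\Pi z-\Pi\hat z\|=O(\sqrt\Gamma+\varepsilon)$. Now apply (10). □

**Theorem 3.2** *Let $C_1,\dots,C_n$ be rounded. For both methods, every step size and every starting point,*
$$\Theta(x^k)-v=o(1/k)\qquad\text{and}\qquad\operatorname{dist}(y^k,Y_*)=o(k^{-1/2}).$$

*Proof* Lemma 3.2 and (2) verify the hypothesis of Proposition 2.1, so $\varepsilon_k=o(1/k)$. Lemma 3.1(b) gives the first claim. Using Lemma 3.2 once more,
$$\operatorname{dist}(y^k,Y_*)^2=O\big(\operatorname{dist}(\Pi z^k,\Pi Z)^2\big)=O(\varepsilon_k).\qquad\square$$

**Remark 3.1** Neither uniqueness of solutions nor strict complementarity is needed. The theorem covers the problem classes tested in [8, Examples 4.2–4.5], where the gauges are Euclidean, whenever the targets have no common point.

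## 4 Lower bounds

### 4.1 Generic pairs of targets

In Sects. 4.1–4.3 let $d\ge3$, $n=2$, $q=1$ and $C_1=C_2=C=-C$. We write $\gamma=\gamma_C$, $\sigma=\sigma_C$, $\Omega_i=\Omega_{i1}$ and $\phi_i=\phi_{i1}$.

Let $\mathcal K$ be the space of pairs $(\Omega_1,\Omega_2)$ of disjoint nonempty compact convex sets, with the Hausdorff metric. It is an open subset of a complete metric space, so its residual subsets are dense. The value $v$ and the function $\Theta$ depend continuously on the pair, and the compact sets $X_*$ and $Y_*$ depend on it upper semicontinuously. Each $z^k$ is also continuous in the pair, because $P_\Omega(w)$ is jointly continuous and $\operatorname{prox}_{\nu\sigma_\Omega}(w)=w-\nu P_\Omega(w/\nu)$.

For a vertex $c$ of $C$, let $\mathcal K_c$ be the open set of pairs in $\mathcal K$ such that $y_1\in\operatorname{int}N_C(c)$ for all $y\in Y_*$. This set is nonempty. Indeed, for a unit vector $u\in\operatorname{int}N_C(c)$ take $\Omega_2=c+u+B$ and $\Omega_1=-\Omega_2$. Then $x=0$ is optimal with $\phi_1=-c$, and (8) forces $y_1$ to be a positive multiple of $u$.

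**Theorem 4.1** *Fix either method, its parameters $\nu$ and $(\mu_k)$, its starting point, and a sequence of positive numbers $\eta_k\to0$.*

*(a) If $C=B$, then every pair in a residual subset of $\mathcal K$ has unique primal and dual solutions $x_*$ and $y_*$, and satisfies*
$$\limsup_{k\to\infty}\frac1{\eta_k}\min\Big\{\|x^k-x_*\|,\ \sqrt k\,\|y^k-y_*\|,\ k\big(\Theta(x^k)-v\big)\Big\}=\infty.$$

*(b) If $c$ is a vertex of $C$, then every pair in a residual subset of $\mathcal K_c$ has unique primal and dual solutions $x_*$ and $y_*$, and satisfies*
$$\limsup_{k\to\infty}\frac1{\eta_k}\min\Big\{\|x^k-x_*\|,\ \|y^k-y_*\|,\ \sqrt k\big(\Theta(x^k)-v\big)\Big\}=\infty.$$

The proof attaches small parallel ridges to the two targets, which creates a segment of solutions. We then twist one ridge slightly, so that the only remaining solution lies away from the point the method was approaching.

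Start with any pair in $\mathcal K$ in case (a), or in $\mathcal K_c$ in case (b). Let $v_0$ be its value, $\bar x$ a solution and $y_*=(u/2,-u/2)$ a dual solution, so that $\sigma(u)=1$. In case (a) put $c=u$. In both cases $c$ is the only maximizer of $\langle u,\cdot\rangle$ on $C$. By Lemma 3.1(c) and (8), $\bar x-v_0c$ maximizes $\langle u,\cdot\rangle$ on $\Omega_1$, and $\bar x+v_0c$ minimizes it on $\Omega_2$.

Choose orthonormal vectors $e_1,e_2\perp u$, a number $\ell\in(0,v_0)$ and $s_*\in\{-\ell/2,\ell/2\}$. For $\omega\in[0,1]$ put
$$v=v_0-\ell,\qquad x_*=\bar x+s_*e_1,\qquad W_1=\{u,e_2\}^\perp,\qquad W_2=\mathbb R(e_1+\omega e_2),$$
$$S_1=\bar x-vc+(W_1\cap\ell B),\qquad S_2=\{\bar x+vc+se_1+\omega(s-s_*)e_2:|s|\le\ell\}.$$
The perturbed targets are $\Omega_i^\omega=\operatorname{conv}(\Omega_i\cup S_i)$. They are within Hausdorff distance $O(\ell)$ of the original ones. Write $\xi(x)=\langle x-x_*,e_1\rangle$.

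**Lemma 4.1** *There is $\beta>0$, independent of $\omega$, such that the pair $(\Omega_1^\omega,\Omega_2^\omega)$ has the following properties.*

*(a) If $\|w-y_{*i}\|\le\beta$, then all maximizers of $\langle w,\cdot\rangle$ on $\Omega_i^\omega$ lie in $S_i$. If also $w\perp W_i$, then $w$ is normal to $\Omega_i^\omega$ at every point of $S_i$.*

*(b) The optimal value is $v$, and $y_*\in Y_*$. At every point of $Z$,*
$$\phi_1=x-vc,\qquad\phi_2=x+vc,\qquad y_1=-y_2\perp W_1+W_2,\qquad\langle y_1,c\rangle=\lambda_1=\lambda_2=\tfrac12.$$
*For $\omega=0$ one has $X_*=\{\bar x+se_1:|s|\le\ell\}$. For $\omega>0$ one has $X_*=\{x_*\}$ and $Y_*=\{y_*\}$.*

*(c) For $|\theta|\le\beta$ put $w_1=\frac12(u+\theta e_2)$ and $w_2=-\frac12(u+\theta e_2-\theta\omega e_1)$. Then for all $x\in X$,*
$$\big(\sigma(w_1)+\sigma(w_2)\big)\Theta(x)\ge v\langle w_1-w_2,c\rangle+\tfrac12\theta\omega\,\xi(x).$$

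*Proof* (a) The form $\langle y_{*i},\cdot\rangle$ is constant on $S_i$, where it exceeds its maximum on $\Omega_i$ by $\ell/2$. All sets are uniformly bounded, so for $w$ close to $y_{*i}$ the form $\langle w,\cdot\rangle$ is still larger on $S_i$ than anywhere on $\Omega_i$. If $w\perp W_i$, it is constant on $S_i$.

(b) For $\phi_i\in\Omega_i^\omega$ and $x\in X$,
$$2v\le\langle u,\phi_2-\phi_1\rangle\le\gamma(x-\phi_1)+\gamma(x-\phi_2).$$
Both gauges are at most $v$ exactly when $\phi_1=x-vc\in S_1$ and $\phi_2=x+vc\in S_2$. This determines the value and $X_*$, and $y_*$ attains the value $v$ in the dual. The points $x_*\mp vc$ lie in the relative interiors of $S_1$ and $S_2$. Hence Lemma 3.1(c) and (8) give the stated relations for every dual solution. If $\omega>0$, then $W_1+W_2=u^\perp$, so $y_1=u/2$.

(c) By (a), $w_1$ and $w_2$ are normal to the targets at $x_*-vc$ and $x_*+vc$. For all $\phi_i\in\Omega_i^\omega$ we therefore have
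$$\sum_i\sigma(w_i)\gamma(x-\phi_i)\ge\langle w_1,x-x_*+vc\rangle+\langle w_2,x-x_*-vc\rangle.$$
Choose the $\phi_i$ nearest to $x$. □

Denote the iterates for the perturbed pair by $z^k_\omega$. For $\omega=0$ the pair does not depend on $s_*$, and $z_0^k$ converges to a point $z_0^\infty$ with $x(z_0^\infty)=\bar x+s_0e_1$, where $|s_0|\le\ell$. We now fix the sign of $s_*$ so that
$$|s_0-s_*|\ge\ell/2.\tag{11}$$
For each fixed $k$ one has $z^k_\omega\to z_0^k$ as $\omega\to0$. In the next two subsections the constants may depend on everything chosen so far, but not on $\omega$.

### 4.2 Special case I: the Euclidean norm

Here the iterates drift slowly along the ridges.

**Proposition 4.1** *Let $C=B$. There is $\kappa>0$ such that for every sufficiently small $\omega>0$ some index $K\ge\kappa\omega^{-2}$ satisfies*
$$\|x^K-x_*\|\ge\kappa,\qquad\|y^K-y_*\|\ge\kappa\omega,\qquad\Theta(x^K)-v\ge\kappa\omega^2.$$

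*Proof* We first show that there are $\chi_0,\kappa_0>0$ such that, whenever $\|z-z_0^\infty\|\le3$ and $\chi:=\|y(z)-y_*\|+\varepsilon(z)\le\chi_0$,
$$\omega\,|\xi(x(z))|\le\kappa_0\chi.\tag{12}$$
For small $\chi_0$, (9) and Lemma 4.1(a) imply that $\phi_i\in S_i$. Let $s$ be the parameter of $\phi_2$ in $S_2$. By (8), the Cauchy–Schwarz inequality for $h_i$ and $y_i'\ne0$ is an equality. As $h_i$ is bounded, its components along $e_1$ and $e_2$ are $O(\chi)$. With $x=x(z)$, the first relation in (9) for $i=1$ gives $\langle x-\bar x,e_2\rangle=O(\chi)$. For $i=2$ it gives
$$\langle x-\bar x,e_2\rangle=\omega(s-s_*)+O(\chi),\qquad\xi(x)=s-s_*+O(\chi).$$
These three estimates prove (12).

Next we construct an approximate zero of $R$ near $z_0^\infty$. Put
$$\phi_1=\bar x-vu+s_0e_1\in S_1,\qquad\phi_2=\bar x+vu+s_0e_1+\omega(s_0-s_*)e_2\in S_2,$$
$$x=\frac{\phi_1+\phi_2}2,\qquad t=\frac{\|\phi_2-\phi_1\|}2,\qquad y_1=-y_2=\frac{\phi_2-\phi_1}{4t},$$
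and let $\tilde z=\zeta(t,x,\phi;y,(\frac12,\frac12))$. For the Euclidean norm, Lemma 4.1(b) shows that a point of $Z$ is determined by its location, since $\langle y_1,u\rangle=\|y_1\|=\frac12$. Hence $\tilde z\to z_0^\infty$ as $\omega\to0$.

For small $\omega$, the data defining $\tilde z$ satisfy all of (8) except possibly $y_2\in N_{\Omega_2^\omega}(\phi_2)$. The vector $y_2-\omega\langle y_2,e_2\rangle e_1$ is orthogonal to $W_2$, so it does belong to this cone, and it differs from $y_2$ by $O(\omega^2)$. Use it as $y_{21}$ in the block of $\Omega_2^\omega$. This produces a pair $(p,g)$ in the graph of $\partial f$ for which $Qp$, $Pg$ and $p+g-\tilde z$ are $O(\omega^2)$. Since $R$ is nonexpansive, there is $\kappa_1>0$ with
$$\|R(\tilde z)\|\le\Delta:=\kappa_1\omega^2.$$

Fix $\alpha\in(0,1)$ so small that
$$2\alpha\|x(\cdot)\|\le\frac\ell4,\qquad\sqrt{68\alpha\kappa_1/\tau}\le\frac\ell{8\kappa_0},$$
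where $\|x(\cdot)\|$ is the operator norm. Choose $k_0$ with $\|z_0^{k_0}-z_0^\infty\|<\alpha$. For small $\omega$ we have $\|z_\omega^{k_0}-\tilde z\|\le\alpha$ and $\Delta\le\alpha/4$. Put $T=\lfloor\alpha/(2\Delta)\rfloor\ge\alpha/(4\Delta)$ and $K=k_0+T$.

By nonexpansiveness, each step increases the distance to $\tilde z$ by at most $2\Delta$. Thus $\|z_\omega^k-\tilde z\|\le2\alpha$ and $\varepsilon_k\le3\alpha$ for $k_0\le k\le K$. In view of (11),
$$|\xi(x^K)|\ge\ell/4,\tag{13}$$
which is the first estimate.

For the same indices, (1) gives
$$\langle z_\omega^k-\tilde z,R^k\rangle\ge\|R^k-R(\tilde z)\|^2-2\alpha\Delta\ge\varepsilon_k^2-8\alpha\Delta,$$
and so $\|z_\omega^{k+1}-\tilde z\|^2\le\|z_\omega^k-\tilde z\|^2-\tau\varepsilon_k^2+32\alpha\Delta$. Summing over $k_0\le k<K$ yields $\tau T\varepsilon_K^2\le17\alpha^2$. By the choice of $\alpha$, it follows that $\varepsilon_K\le\omega\ell/(8\kappa_0)$. On the other hand, (12) and (13) give $\|y^K-y_*\|+\varepsilon_K\ge\min\{\chi_0,\omega\ell/(4\kappa_0)\}$. Hence $\|y^K-y_*\|\ge\omega\ell/(8\kappa_0)$ for small $\omega$.

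Finally, apply Lemma 4.1(c) with $|\theta|=\omega\ell/(16v)$ and $\theta\,\xi(x^K)>0$. Here $\|w_1\|+\|w_2\|\le1+\theta^2$ and $\langle w_1-w_2,u\rangle=1$. By (13),
$$(1+\theta^2)\big(\Theta(x^K)-v\big)\ge\tfrac18|\theta|\omega\ell-v\theta^2=v\theta^2,$$
which is the third estimate. □

### 4.3 Special case II: norms with a vertex

At a vertex the drift is replaced by a slow rotation, which couples the location with the dual vector. Rotations by small angles also underlie the infinite-dimensional examples in [5].

**Proposition 4.2** *In the setting of Theorem 4.1(b), there is $\kappa>0$ such that for every sufficiently small $\omega>0$ some index $K\ge\omega^{-2}$ satisfies*
$$\|x^K-x_*\|\ge\kappa,\qquad\|y^K-y_*\|\ge\kappa,\qquad\Theta(x^K)-v\ge\kappa\omega.$$

*Proof* The point $z_*=\zeta(v,x_*,(x_*-vc,x_*+vc);y_*,(\frac12,\frac12))$ does not depend on $\omega$. It lies in $Z$ for all $\omega$ and is the only element of $Z$ for $\omega>0$.

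Put $c_1=c$ and $c_2=-c$. Near $y_{*i}$ one has $\sigma=\langle\cdot,c_i\rangle$. Together with (8) and Lemma 4.1(a), this shows that (6) holds, with $r$ independent of $\omega$, when $M$ is the product of the following subspaces.

- For the primal method: $H$ for the function $t$, $\{x-\phi_i=tc_i\}$ for the $i$-th epigraph, and $\{\phi_i\in W_i\}$ for the $i$-th target.
- For the dual method: $\{y_i\perp W_i\}$ for the $i$-th target, $\{\langle y_1-y_2,c\rangle=0\}$ for $\delta_F$, and $E$ for $\delta_E$.

Let $L_\omega$ be the operator from Lemma 2.2. Only $W_2$ depends on $\omega$, so $\|L_\omega-L_0\|\le\omega$. For $\omega>0$ the operator $L_\omega$ is invertible, because $Z=\{z_*\}$.

For $\omega=0$, Lemma 4.1(a) and (b) show that the points of $Z$ near $z_*$ are parametrized by
$$x=x_*+se_1,\qquad y_1=\tfrac12u+s'\big(e_2-\langle e_2,c\rangle u\big),$$
with $s$ and $s'$ small. Thus $\ker L_0$ is a plane. It contains a unit vector $\hat w$ with $\langle x(\hat w),e_1\rangle\ne0$ and $y(\hat w)\ne0$.

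For small $\omega>0$, two singular values of $L_\omega$ are at most $\omega$, and the others are bounded away from zero. The corresponding spectral plane $\mathcal N_\omega$ of $L_\omega^\top L_\omega$ tends to $\ker L_0$. Both $\mathcal N_\omega$ and its orthogonal complement are invariant under $L_\omega$. On $\mathcal N_\omega$ the orthogonal map $I-2L_\omega$ has no nonzero fixed vector. It is therefore a rotation by an angle $2\vartheta\in(0,\pi]$, and $0<\sin\vartheta\le\omega$.

By (11) we may shrink $r$ so that $\|z_0^\infty-z_*\|\ge2r$. Then $\|z_0^k-z_*\|\ge2r$ for all $k$, by (2). For $\omega>0$ the iterates converge to $z_*$, so there is a first index $k_1$ with $\|z_\omega^{k_1}-z_*\|\le r$. Moreover, $k_1\to\infty$ as $\omega\to0$. The first bound in (4), with $\bar z=z_*$, is uniform in $\omega$. Hence $w=z_\omega^{k_1}-z_*$ satisfies $\|w\|\to r$ and $L_\omega w\to0$. In particular, the component of $w$ orthogonal to $\mathcal N_\omega$ tends to zero.

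From the index $k_1$ on, the error evolves linearly, and by (7) this orthogonal component never grows. Identify $\mathcal N_\omega$ with $\mathbb C$. At step $k$ the component in $\mathcal N_\omega$ is multiplied by
$$1-\frac{\mu_k}2+\frac{\mu_k}2e^{2\mathrm i\vartheta}.$$
This number has squared modulus at least $1-\sin^2\vartheta$. For small $\omega$ its argument lies in $[\tau\vartheta/2,\,2\vartheta]$.

Perform $\lceil\omega^{-2}\rceil$ steps. Then continue until the direction is within the angle $2\vartheta$ of that of $P_{\mathcal N_\omega}\hat w$, which takes at most $\lceil4\pi/(\tau\vartheta)\rceil$ further steps. Call the resulting index $K$. The squared modulus has been multiplied by at least
$$(1-\omega^2)^{\lceil\omega^{-2}\rceil}(1-\vartheta^2)^{\lceil4\pi/(\tau\vartheta)\rceil},$$
which tends to $1/e>1/4$. Therefore $z_\omega^K-z_*=r_\omega\hat w+o(1)$ as $\omega\to0$, with $r/2\le r_\omega\le r$. So $|\xi(x^K)|$ and $\|y^K-y_*\|$ are bounded away from zero.

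In Lemma 4.1(c) take $\theta$ of small fixed modulus with $\theta\,\xi(x^K)>0$. Then $\sigma(w_1)+\sigma(w_2)=\langle w_1-w_2,c\rangle\le2$, whence $\Theta(x^K)-v\ge\frac14|\theta|\,\omega\,|\xi(x^K)|$. □

*Proof of Theorem 4.1* Let $\Xi_k$ be the minimum in the statement, with the first two errors replaced by the distances to $X_*$ and $Y_*$. As functions of the pair, $\Xi_k$ is lower semicontinuous and $\operatorname{diam}(X_*\times Y_*)$ is upper semicontinuous. Thus, for each $j\ge1$, the set
$$G_j=\big\{\operatorname{diam}(X_*\times Y_*)<1/j\ \text{ and }\ \Xi_k>j\eta_k\text{ for some }k\ge j\big\}$$
is open in $\mathcal K$, respectively in $\mathcal K_c$.

To see that it is dense, perturb a given pair as above, with $\ell$ as small as desired. For $\omega>0$ the solutions are unique. By Propositions 4.1 and 4.2, as $\omega\to0$ we have $K\to\infty$ while $\Xi_K$ stays bounded away from zero. Since $\eta_K\to0$, the perturbed pair lies in $G_j$ for small $\omega$. The set $\bigcap_jG_j$ has the required properties. □

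**Remark 4.1** Countable intersections of residual sets are residual. Given $(\eta_k)$, one pair of targets therefore works for both methods, all rational step sizes, all constant rational relaxation parameters in $(0,2)$ and all rational starting points. Smooth and strictly convex bodies form a residual set by Klee's theorem [10], so the two targets can be chosen of this kind.

**Remark 4.2** For the Euclidean norm, the stopping rule of [8] favors the dual method. The error it monitors for that method is always $o(k^{-1/2})$, while the one it monitors for the primal method admits no rate. The difference comes from the quantity being measured. The multipliers of the primal method obey the same bound $o(k^{-1/2})$, and the locations $x^k$ of the dual method admit no rate.

### 4.4 Many targets

The orders above say nothing about the dependence on $n$. Already for the classical Sylvester problem on a line, this dependence can reverse the comparison reported in [8].

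**Theorem 4.2** *Let $X=\mathbb R$, $n\ge3$, $q=1$ and $C_i=[-1,1]$. Let the targets be points $a_1=-1$, $a_2=1$ and $a_3,\dots,a_n\in(-1,1)$, so that $x_*=0$ and $y_*=(\frac12,-\frac12,0,\dots,0)$. Let $\nu>0$ and $\mu_k=\mu\in(0,2)$. Put*
$$s=\frac{1-1/\sqrt3}{2n+1}\ \text{ for the primal method},\qquad s=\frac{1-\sqrt{1-2/n}}{n+2}\ \text{ for the dual method}.$$
*Then $Z$ is a single point $z_*$, and for every starting point*
$$\limsup_{k\to\infty}\|z^k-z_*\|^{1/k}\le\sqrt{1-\mu(2-\mu)s}.$$
*For the dual method, $\limsup_k\|y^k-y_*\|^{1/k}$ equals this bound for all starting points near $z_*$ outside a proper affine subspace.*

*Proof* Uniqueness follows from Lemma 3.1(c). By (8), condition (6) holds with $M=\prod_jM_j$, where the nonzero spaces $M_j^\perp$ have the following orthonormal bases.

For the primal method, $m=2n+1$. The first two epigraphs contribute the normalized gradients of $x-\phi_1-t$ and $-x+\phi_2-t$, and the $i$-th target contributes the coordinate vector of $\phi_i$. These are $n+2=\dim H$ unit vectors. They are mutually orthogonal except for two disjoint pairs with inner products $\mp1/\sqrt3$. The least eigenvalue of their Gram matrix is $1-1/\sqrt3$.

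For the dual method, $m=n+2$. The set $F$ contributes $(1,-1,0,\dots,0)/\sqrt2$ and the last $n-2$ coordinate vectors. The set $E$ contributes $(1,\dots,1)/\sqrt n$, whose projection onto the span of the former vectors has length $\sqrt{1-2/n}$. These are $n=\dim H$ unit vectors, and the least eigenvalue of their Gram matrix is $1-\sqrt{1-2/n}$.

The restriction of $L^\top L=(P-P_M)^2$ to $D\cong H$ is $\frac1m\sum_jP_{M_j^\perp}$. In both cases its least eigenvalue is therefore $s$.

Let $s'$ be the least eigenvalue of $L^\top L$ on $H^m$, with eigenspace $\mathcal N$. Then $0<s'\le s<1$, and $\mathcal N$ is invariant under $L$ and $P$. If $w\in\mathcal N$ and $Pw=PLw=0$, then $PP_Mw=0$, so $s'w=(P-P_M)^2w=P_Mw$. This forces $w=0$. Consequently,
$$w\mapsto\|Pw\|+\|P(I-\mu L)w\|\quad\text{is a norm on }\mathcal N.\tag{14}$$
In particular, $\mathcal N\cap D\neq\{0\}$, so $s'=s$.

The iterates eventually enter the ball of Lemma 2.2, and (7) gives the upper bound. If $z^0$ lies in this ball and $z^0-z_*\notin\mathcal N^\perp$, the component in $\mathcal N$ shrinks by exactly the factor $\sqrt{1-\mu(2-\mu)s}$ at each step. By (14), this rate is attained by $P(z^k-z_*)$, whose common block for the dual method is $y^k-y_*$. □

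**Remark 4.3** Since $1-\sqrt{1-2/n}\sim1/n$, the dual method needs asymptotically of order $n^2$ iterations per correct digit from these starting points, while the primal one always needs $O(n)$. Neither rate depends on the step size. The loss is due to keeping a separate block for each support function. If they are merged into one summand, then $m=3$, and the same calculation gives $s=(1-\sqrt{1-2/n})/3$.

## 5 Conclusions

For compact convex targets without a common point, the convergence statement used in [8] can be strengthened to the rates of Theorems 3.1 and 3.2. For the Euclidean norm and for norms with a vertex, Theorem 4.1 shows that nothing better holds in any dimension $d\ge3$. The optimal orders depend on the gauge and on the error being measured, and they are the same for the primal and the dual method. With many targets, the dual method can be asymptotically slower by a factor of order $n$. We have not determined the optimal orders in the plane, nor those for gauges that are smooth but not rounded, such as the $\ell_p$-norms with $1<p<2$.
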